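# Reweightable Feature Coresets: Sharp Rates via Large-Margin Incidence Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming covariate balancing compresses each treatment arm to a coreset and then reweights the coreset to match a target mean. The existing guarantee preserves the arm's own mean, but does not say whether the target can still be reached. This paper determines how much balance such compression must lose. Let the features lie in the unit ball of $\mathbb R^d$, and consider every target whose density ratio to the arm is at most $\Lambda\ge2$. For $d\gtrsim\log m$, the worst-case imbalance of the best $m$-unit coreset is, up to absolute constants,

$$\min\Big\{1,\ \frac{\Lambda}{m}\sqrt{k\log(em/k)}\Big\},\qquad k=\min\{d,\ m/\Lambda\}.$$

In a kernel space, small imbalance $\varepsilon$ therefore takes $\Theta(\Lambda\log\Lambda/\varepsilon^2)$ units. Uniform sampling attains the rate in one pass with bounded weights. The main result is the matching lower bound for every selection rule. Its proof shows that small blocking sets of point–line configurations are extremely rare, and uses algebraic-geometry codes to turn lines into halfspaces with constant margin.

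## 1. Introduction

Covariate balancing estimates an average treatment effect (ATE) by weighting each arm until its feature mean agrees with that of a target population (Hainmueller, 2012; Zubizarreta, 2015). Ren et al. (2026) bring this approach to data streams. Their method, FCore, compresses the two arms separately by discrepancy-based halving, and then learns nonnegative weights on the retained units.

The two steps ask different things of the coreset. Compression is designed to reproduce one point, the mean of the arm. Balancing needs the convex hull of the coreset to come close to another point, which depends on the other arm and on future arrivals. The error bound of Ren et al. (their Eq. (17)) contains the remaining imbalance and the norm of the weights, and leaves both as quantities to be monitored. Section 5 shows that the imbalance can stay constant however large the coreset is.

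This raises a question. *How many units must an arm keep so that it can later be balanced to every target that overlap permits, and can careful selection reduce that number?*

We answer the question up to absolute constants whenever the dimension is at least logarithmic in the coreset size. The contributions are the following. 1) We prove a lower bound for every subset of the arm, including subsets chosen offline with unlimited computation. 2) We prove that a uniform sample matches it, with weights at most $8\Lambda/m$. This bounds both of the quantities above. 3) We identify a change of regime at $m=\Lambda d$, where the rate passes from $m^{-1/2}$ to nearly $m^{-1}$. 4) We show that the logarithm in the $\varepsilon$-net theorem is necessary even for halfspaces with constant margin, and obtain the optimal joint dependence on mass and margin.

## 2. Related Work

**Balancing and coresets.** Kernel mean matching fits bounded weights to a fixed target (Gretton et al., 2009). Discrepancy coresets (Karnin & Liberty, 2019), positive kernel quadrature (Hayakawa et al., 2022) and debiased compression (Li et al., 2024) also serve a single target. Tanaka et al. (2025) select coresets for classification under covariate shift. Sparsifiers for ReLU and $\ell_1$ losses (Munteanu & Omlor, 2024; Reis & Rothvoss, 2026) preserve many reweighted means at once, at a size proportional to the dimension.

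Here the error is additive and Euclidean, the dimension may be unbounded, and one subset must serve all admissible targets.

**Nets and margins.** Random samples give nets of size $O((d/p)\log(1/p))$ for halfspaces of mass $p$ (Haussler & Welzl, 1987). No choice of net does better in general (Pach & Tardos, 2013; Kupavskii et al., 2016), but those constructions do not give a constant margin. With a margin, *random* samples are well understood (Grønlund et al., 2020; Larsen & Schalburg, 2025). The dimension-free part of our upper bound on imbalance can also be deduced from the latter work. Our proof uses the Gaussian PAC-Bayes method of Langford & Shawe-Taylor (2002) and McAllester (2003).

Lower bounds for random samples do not apply to a chosen subset, and we know of no earlier matching bound for the best subset. We follow Alon (2012) in using lines. We follow Balogh & Solymosi (2018) and Balogh & Samotij (2020) in passing to a random subset of the points. Their container arguments give a fractional power of the logarithm, so we use an entropy and martingale argument instead. The multiplication property of algebraic-geometry codes is classical (Chudnovsky & Chudnovsky, 1988; Chen & Cramer, 2006).

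## 3. Problem Formulation and Notation

Fix one arm, with feature vectors $\phi_1,\dots,\phi_n$ in the Euclidean unit ball of $\mathbb R^d$. Repetitions are allowed. Let $P$ be their empirical law.

**Admissible targets.** For $\Lambda\ge1$, define

$$Z_\Lambda(P)=\{\mathbb E_QX:\ Q\text{ is a probability law and }Q\le\Lambda P\}.$$

These are the means that the full arm can balance exactly with weights at most $\Lambda/n$. The set is the zonoid trimmed region of Koshevoy & Mosler (1997). Linear programming duality (Rockafellar & Uryasev, 2000) gives, for $\|f\|\le1$,

$$\max_{\mu\in Z_\Lambda(P)}\langle f,\mu\rangle=\min_{t\in[-1,1]}\big\{t+\Lambda\,\mathbb E_P(\langle f,X\rangle-t)_+\big\}.\tag{1}$$

**Memory constraint and objective.** A coreset is a nonempty subset $S$ of the arm, chosen without knowledge of the target. Any simplex weights may be placed on it afterwards. Define

$$\operatorname{imb}_\Lambda(S)=\max_{\mu\in Z_\Lambda(P)}\operatorname{dist}(\mu,\operatorname{conv}S),\qquad \mathcal E(m,d,\Lambda)=\sup_P\ \min_{|S|\le m}\operatorname{imb}_\Lambda(S).$$

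The supremum is over arms of all finite sizes. Our rate is

$$R=\frac{\Lambda}{m}\sqrt{k\log(em/k)},\qquad k=\min\{d,m/\Lambda\}.\tag{2}$$

A finite sample spans a finite-dimensional space, so kernel features are covered by taking $k=m/\Lambda$.

**Notation.** Logarithms are natural. The symbols $c$, $C$, $\gtrsim$ and $\asymp$ involve only positive absolute constants. We write $P_S$ for the empirical law of $S$, and $u_+=\max\{u,0\}$.

## 4. Methodology

**Overview.** A coreset has large imbalance when it misses a halfspace that holds appreciable mass well inside its boundary. Section 4.1 bounds this mass for a uniform sample. Sections 4.2 and 4.3 construct arms for which every small subset misses such a halfspace. Section 4.4 combines the two bounds.

### 4.1. Uniformly Sampled Feature Coresets

Let $S$ consist of $m\le n$ units drawn uniformly without replacement.

**Lemma 4.1** (Tail comparison). *Fix $\gamma\in(0,1]$ and $L>0$, and put*

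$$\kappa=\frac{d+1}{2}\log\Big(1+\frac{80L}{(d+1)\gamma^2}\Big).$$

*There is a random variable $V$ with $\mathbb Ee^V\le1$ such that, for all $\|f\|\le1$ and $t\ge-1$,*

$$P(\langle f,X\rangle>t+\gamma)\le4\Big[P_S(\langle f,X\rangle>t)+e^{-L}+\frac{\kappa+V_+}{m}\Big].$$

*Proof.* See Appendix A. □

Integrating over the margin $\gamma$ compares the two sets of reachable targets.

**Theorem 4.2** (Sampling guarantee). *Let $\Lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mu\in Z_\Lambda(P)$ admits simplex weights $z$ on $S$ with $\max_jz_j\le8\Lambda/m$ and*

$$\Big\|\sum_{j\in S}z_j\phi_j-\mu\Big\|\le1200R+\frac{8\Lambda\log(2/\delta)}{m}.$$

*Proof.* See Appendix B. □

### 4.2. Configurations without Small Blocking Sets

The logarithm in $R$ could be a coupon-collector effect that a better selection rule would avoid. We now show that it cannot be avoided.

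**Definition 4.3** (Configuration). A $(q,r)$-configuration has $qr$ points and $qr$ lines. Each line is a set of $r$ points, each point lies on $r$ lines, and two distinct points lie on at most one common line. A set or sequence of points *blocks* if it meets every line.

The configurations used below have blocking sets of only $q$ points. The next lemma shows that small blocking sets are nevertheless very rare.

**Lemma 4.4** (Blocking is rare). *There is an absolute $r_0$ such that the following holds when $r\ge r_0$, $r\le q\le r^5$ and $1\le m\le q\log q$. In any $(q,r)$-configuration, $m$ independent uniform points block with probability at most*

$$\exp\big(13m-\tfrac14(q-1)\log r\big).$$

*Proof.* See Appendix C. □

This probability is small enough for a union bound over the subsets of a larger random sample.

**Corollary 4.5** (Thinned configuration). *For sufficiently large $r$ and $r\le q\le r^5$, every $(q,r)$-configuration carries an empirical law $P_0$ with two properties. Each line has mass at least $1/(2q)$, and no set of at most $q\log q/1000$ support points blocks.*

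*Proof.* Let $P_0$ be the empirical law of $n=\lceil24q\log q\rceil$ independent uniform points. By Chernoff's bound, a given line has mass below $1/(2q)$ with probability at most $q^{-3}$. There are at most $q^2$ lines.

Put $m=\lfloor q\log q/1000\rfloor$. Then $\log\binom nm\le m\log(en/m)\le0.012\,q\log q$. By Lemma 4.4 and $\log r\ge\frac15\log q$, some $m$ of the sampled points block with probability at most

$$\exp\big(0.025\,q\log q-0.05\,(q-1)\log q\big).$$

Both failure probabilities tend to zero. □

### 4.3. From Lines to Halfspaces with Margin

Missing a line causes imbalance only if the line is well separated from the remaining points in feature space. The separation must not shrink as the configuration grows.

**Lemma 4.6** (Constant-margin embedding). *For every $h=16^j$ with $j\ge1$, there is a $(q,r)$-configuration with $256^h\le r\le q\le256^{5h}$ that has the following representation in dimension $12\cdot256^2h$. Its points $x$ have distinct unit vectors $\phi(x)$, its lines $\ell$ have vectors $w_\ell$ of norm $16$, and*

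$$\langle w_\ell,\phi(x)\rangle=1\ \text{ if }x\in\ell,\qquad\langle w_\ell,\phi(x)\rangle\in[0,1/3]\ \text{ otherwise}.$$

*Proof.* See Appendix D. □

Taking many copies of a thinned configuration trades margin for mass.

**Theorem 4.7** (Every subset misses a halfspace). *Let $m\ge1$ be an integer and let $1\le k\le m$. There are an empirical law $P$ on unit vectors in dimension at most $C(k+\log m)$ and a number*

$$\gamma\ge c\min\big\{1,\sqrt{\log(em/k)/k}\big\}$$

*with the following property. For each set $S$ of at most $m$ support points, some affine function $F(x)=\langle\theta,x\rangle-t$ with $\|\theta\|^2+t^2\le1$ satisfies*

$$F\le0\text{ on }S,\qquad P(F=\gamma)\ge ck/m,\qquad F\ge-4\gamma\text{ on }\operatorname{supp}P.$$

*Proof.* See Appendix E. □

*Remark.* Take $k=pm/c$. For small $p$ and $\gamma$, a subset that meets every halfspace holding mass $p$ at depth at least $\gamma$ may then need $\Omega(\log(1/p)/(p\gamma^2))$ points. Lemma 4.1 with $L=\log(16/p)$ shows that this order also suffices.

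### 4.4. Overall Algorithm and Optimal Rate

**Algorithm 1** (Reservoir balancing).

1. Maintain the pooled feature mean $\bar\phi$ and a uniform reservoir $S_a$ of $m$ units from each arm $a\in\{0,1\}$ (Vitter, 1985).
2. When queried, choose simplex weights $z_a\le8\Lambda/m$ on $S_a$ that minimize $\|\sum_jz_{a,j}\phi_j-\bar\phi\|$.
3. Return $\widehat{\rm ATE}=\sum_jz_{1,j}y_j-\sum_jz_{0,j}y_j$, where $y_j$ is the observed outcome.

**Complexity guarantee.** The algorithm stores $2m$ units, one vector and two counters. Each query solves two convex quadratic programs.

**Main theoretical result.** Its selection step is minimax optimal.

**Theorem 4.8** (Optimal imbalance). *If $m\ge1$, $\Lambda\ge2$ and $d\ge C\log(2m)$, then*

$$\mathcal E(m,d,\Lambda)\asymp\min\{1,R\},\qquad R=\begin{cases}\sqrt{\Lambda\log(e\Lambda)/m},&m\le\Lambda d,\\[2pt]\Lambda\sqrt{d\log(em/d)}\,/\,m,&m\ge\Lambda d.\end{cases}$$

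*The upper bound holds in every dimension.*

*Proof.* See Appendix F. □

The definition of $Z_\Lambda$ bounds the density ratio only from above. The first branch of the lower bound also holds under the two-sided overlap assumed by Ren et al.

**Corollary 4.9** (Strict overlap). *For $\Lambda\ge C$ and $m\ge1$, there is a treated arm with the following property. For every $m$-unit coreset $S$, there is a control arm such that*

- *the treated proportion at each covariate value lies in $[1/(10\Lambda),\,9/10]$;*
- *the pooled mean is at distance $\gtrsim\min\{1,\sqrt{\Lambda\log\Lambda/m}\}$ from $\operatorname{conv}S$.*

*Proof.* Apply Theorem 4.7 with $k=\max\{1,m/(c\Lambda)\}$, so that $P(F=\gamma)\ge1/\Lambda$ and $\gamma$ has at least the stated order. Put $Q=\frac19P+\frac89P(\cdot\mid F=\gamma)$. Then $P/9\le Q\le\Lambda P$ and $\mathbb E_QF\ge4\gamma/9$, while $F\le0$ on $\operatorname{conv}S$.

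Let one tenth of the study be treated, with law $P$, and give the controls law $(10Q-P)/9$. The pooled law is $Q$, and the treated proportion is $\frac1{10}\,dP/dQ$. Only finitely many laws arise and all are rational, so they are realized by replicating units. □

The weight cap in Theorem 4.2 also controls outcome noise.

**Corollary 4.10** (ATE error). *Condition on all features and treatments. Suppose that $y_i=\langle\theta_{a_i},\phi_i\rangle+\xi_i$, where $\|\theta_a\|\le H$ and the noises are independent and centered with variance at most $\sigma^2$. Suppose that each arm has at least $m\ge\Lambda$ units. Let $P_a$ be the empirical law of arm $a$, and let $b_a=\operatorname{dist}(\bar\phi,Z_\Lambda(P_a))$ be its full-data imbalance. Then*

$$\mathbb E\big|\widehat{\rm ATE}-\langle\theta_1-\theta_0,\bar\phi\rangle\big|\le H(b_0+b_1+CR)+4\sigma\sqrt{\Lambda/m}.$$

*Proof.* Since $\Lambda/m\le R$, integrating the tail in Theorem 4.2 bounds the expected imbalance of arm $a$ by $b_a+CR$. Cauchy–Schwarz then bounds the bias. The weights do not depend on the outcomes and satisfy $\|z_a\|^2\le8\Lambda/m$, so the noise term has variance at most $16\sigma^2\Lambda/m$. □

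## 5. Examples

The following examples are exact calculations. We report no numerical experiments.

**Preserving the mean does not preserve balance.** Let $m$ be even. Consider the scalar stream of length $2m$ that begins with $\frac13(2,1,3,2)$ and then repeats $\frac13(1,2,3,2)$. Run Algorithm 1 of Ren et al., as printed, with bucket size $m$.

Its signs are $(+,-,-,+)$ on the first block and $(-,+,-,+)$ on every later block. It therefore keeps exactly the $m$ units equal to $2/3$, and reproduces the mean without error. However, the law with equal masses at $2/3$ and $1$ is at most $2P$ and has mean $5/6$. Hence $\operatorname{imb}_2(S)\ge1/6$ for every even $m$.

**The Gaussian kernel.** For unit vectors,

$$e^{-\|x-x'\|^2/2}=e^{-1}\sum_{j\ge0}\langle x,x'\rangle^j/j!.$$

The Gaussian-kernel distance between two laws on the sphere is thus at least $e^{-1/2}$ times the distance between their means. Corollary 4.9 uses only unit vectors, so it also holds for this kernel with covariates of sufficiently high dimension.

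**A single target.** Suppose that $Q\le\Lambda P$ is fixed before $m$ independent units are drawn. Rejection sampling leaves a $\mathrm{Binomial}(m,1/\Lambda)$ number of draws from $Q$. Averaging them gives expected imbalance $O(\sqrt{\Lambda/m})$. The extra $\sqrt{\log\Lambda}$ in Theorem 4.8 is the cost of serving all targets with one subset. A deterministic rule that sees only its own arm pays this cost in the worst case.

## 6. Conclusion

We have determined the imbalance that compressing an arm forces on later reweighting. Uniform sampling is minimax optimal in the coreset size, the dimension and the overlap parameter together, so discrepancy-based selection cannot improve its worst-case rate.

The lower bound concerns subsets with nonnegative weights, and does not cover arbitrary sketches. Its second branch uses one-sided overlap, and we have not optimized any constants. The range $d=o(\log m)$ remains open. Some restriction on $d$ is needed, since two units suffice when $d=1$.

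# Appendix Organization

Appendices A and B prove the sampling bound. Appendices C–E construct the hard arms. Appendix F proves the main theorem. Symbols introduced within a proof are local to it.

## A. Proof of Lemma 4.1

For $\theta\in\mathbb R^{d+1}$, define

$$A_\theta=\{x:\langle\theta,(x,1)\rangle>0\},\qquad G(\theta)=\tfrac m2P(A_\theta)-mP_S(A_\theta).$$

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Writing $p=P(A_\theta)$, we get

$$\mathbb Ee^{G(\theta)}\le e^{mp/2}\big(1-(1-e^{-1})p\big)^m\le1.$$

Put $s^2=\gamma^2/(16L)$ and $\tau^2=s^2+5/(d+1)$. Let $\Pi=N(0,\tau^2I)$ and $V=\log\int e^G\,d\Pi$. Then $\mathbb Ee^V\le1$.

The claim is trivial for $t>1$. For $t\in[-1,1]$, put $\theta_0=(f,-t-\gamma/2)$ and $\rho=N(\theta_0,s^2I)$. Since $\|\theta_0\|^2\le5$,

$$\mathrm{KL}(\rho\|\Pi)=\frac{d+1}{2}\log\frac{\tau^2}{s^2}+\frac{(d+1)s^2+\|\theta_0\|^2}{2\tau^2}-\frac{d+1}{2}\le\kappa.$$

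The Donsker–Varadhan inequality gives $\int G\,d\rho\le\kappa+V$, for all $f$ and $t$ at once.

For $\theta\sim\rho$ and $\|x\|\le1$, the variable $\langle\theta,(x,1)\rangle$ is Gaussian with variance at most $2s^2$. If $\langle f,x\rangle>t+\gamma$, its mean is positive, so $x\in A_\theta$ with probability at least $1/2$. If $\langle f,x\rangle\le t$, its mean is at most $-\gamma/2$, so $x\in A_\theta$ with probability at most $e^{-\gamma^2/(16s^2)}=e^{-L}$. Hence

$$\tfrac m4P(\langle f,X\rangle>t+\gamma)-m\big[P_S(\langle f,X\rangle>t)+e^{-L}\big]\le\kappa+V.$$

Rearranging proves the lemma. □

## B. Proof of Theorem 4.2

Set

$$L_0=\log(em/k),\qquad\gamma_0=\sqrt{L_0/k},\qquad L(\gamma)=L_0+2\big(\log(\gamma/\gamma_0)\big)_+.$$

Then $L_0\ge1$ and $R=\Lambda k\gamma_0/m=\Lambda L_0/(m\gamma_0)$. Let $\kappa_\gamma$ and $V_\gamma$ be the quantities of Lemma 4.1 with $L=L(\gamma)$.

**Step 1: Comparing support functions.** Fix $Q\le\Lambda P$, a unit vector $f$ and $t\in[-1,1]$. Since $\langle f,X\rangle-t\le2$,

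$$\mathbb E_Q\langle f,X\rangle\le t+2\int_0^1\min\{1,\Lambda P(\langle f,X\rangle>t+2\gamma)\}\,d\gamma.$$

Apply Lemma 4.1 at threshold $t+\gamma$. The right side is at most

$$t+8\Lambda\,\mathbb E_{P_S}(\langle f,X\rangle-t)_++2I+\frac{8\Lambda}{m}\int_0^1(V_\gamma)_+\,d\gamma,$$

where

$$I=\int_0^\infty\min\{1,\ 4\Lambda(e^{-L(\gamma)}+\kappa_\gamma/m)\}\,d\gamma.$$

Minimize over $t$ and use (1) for $P_S$. By separation, every point of $Z_\Lambda(P)$ lies within $2I+(8\Lambda/m)\int_0^1(V_\gamma)_+\,d\gamma$ of $Z_{8\Lambda}(P_S)$.

**Step 2: The random term.** Jensen's inequality gives

$$\mathbb E\exp\int_0^1(V_\gamma)_+\,d\gamma\le\int_0^1(1+\mathbb Ee^{V_\gamma})\,d\gamma\le2.$$

So $\int_0^1(V_\gamma)_+\,d\gamma\le\log(2/\delta)$ with probability at least $1-\delta$.

**Step 3: The deterministic term.** First,

$$4\Lambda\int_0^\infty e^{-L(\gamma)}\,d\gamma=\frac{8\Lambda k\gamma_0}{em}\le3R.$$

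Next, $\kappa_\gamma\le40L(\gamma)/\gamma^2$ gives

$$\frac{4\Lambda}{m}\int_{\gamma_0}^\infty\kappa_\gamma\,d\gamma\le\frac{160\Lambda(L_0+2)}{m\gamma_0}\le480R.$$

It remains to treat $(0,\gamma_0)$. If $k=m/\Lambda$, bound the integrand of $I$ by $1$, which contributes $\gamma_0=R$. If $k=d$, the identity $\int_0^\infty\log(1+a^2/\gamma^2)\,d\gamma=\pi a$ gives

$$\frac{4\Lambda}{m}\int_0^{\gamma_0}\kappa_\gamma\,d\gamma\le\frac{2\pi\Lambda}{m}\sqrt{80L_0(d+1)}\le80R.$$

Thus $2I\le1126R$, which proves the theorem. □

## C. Proof of Lemma 4.4

Assume that the blocking probability is positive, and write it as $e^{-D}$. From now on, $(s_1,\dots,s_m)$ is uniform among the *blocking* sequences. We show that many of its entries must be unusually predictable from the earlier ones, which forces $D$ to be large.

**Step 1: Predictable entries cost entropy.** Let $\nu_t$ be the conditional law of $s_t$ given $s_1,\dots,s_{t-1}$. Put $\beta=1/(q\sqrt r)$. Call a point $x$ *light at time $t$* if $\nu_t(x)\le\beta$, and *heavy* otherwise. Let $N$ count the times $t$ at which $s_t$ is heavy.

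The relative entropy of the sequence with respect to independent uniform points equals $D$. By the chain rule,

$$D=\sum_t\mathbb E\sum_x\nu_t(x)\log\big(qr\,\nu_t(x)\big).$$

For a heavy point the logarithm exceeds $\frac12\log r$. Since $u\log u\ge-1$, the light points contribute at least $-1$ at each time. Hence

$$\mathbb EN\le\frac{2(D+m)}{\log r}.\tag{3}$$

**Step 2: A martingale for each line.** Let $I_t(\ell)$ indicate that $s_t$ is light and lies on $\ell$. Its conditional mean given the past is $a_t(\ell)$, and

$$a_t(\ell)\le r\beta\le r^{-1/2}\le\tfrac12.$$

Set $K=r^{1/8}$ and $Y_0(\ell)=1$, and define

$$g_t(\ell)=\frac{Y_{t-1}(\ell)\,\mathbf 1\{Y_{t-1}(\ell)<K\}}{1-a_t(\ell)},\qquad Y_t(\ell)=Y_{t-1}(\ell)+g_t(\ell)\big(a_t(\ell)-I_t(\ell)\big).$$

Each $Y(\ell)$ is a martingale. While it is below $K$, it falls to zero on a light hit and is otherwise divided by $1-a_t(\ell)$. Once it reaches $K$ it stays constant. Thus $Y_t(\ell)\in\{0\}\cup[1,2K]$ and $g_t(\ell)\le2K$.

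The times with $g_t(\ell)>0$ form an initial interval. On this interval $g_t(\ell)a_t(\ell)=g_t(\ell)-Y_{t-1}(\ell)$, and $Y_t(\ell)=g_t(\ell)$ except possibly at its last time. Telescoping gives, on every path,

$$\sum_tg_t(\ell)a_t(\ell)\le2K.\tag{4}$$

**Step 3: No point carries much weight.** Define the load $W_t(x)=\sum_{\ell\ni x}Y_t(\ell)$, so that $W_0(x)=r$. Its increment is $\mathbb E_{t-1}U_t-U_t$, where $\mathbb E_{t-1}$ conditions on the past and

$$U_t=\sum_{\ell\ni x}g_t(\ell)I_t(\ell)\ge0.$$

If $s_t\ne x$, at most one term is nonzero, because two points share at most one line. The event that $s_t=x$ and $x$ is light has conditional probability at most $\beta$. Therefore

$$\mathbb E_{t-1}U_t^2\le\beta(2Kr)^2+\sum_{\ell\ni x}g_t(\ell)^2a_t(\ell).$$

By (4) and $m\le q\log q$, on every path,

$$\sum_t\mathbb E_{t-1}U_t^2\le4m\beta K^2r^2+4K^2r\le v:=8r^{7/4}\log q.$$

For $U\ge0$ and $\lambda\ge0$, the inequality $e^{-u}\le1-u+u^2/2$ gives $\mathbb Ee^{\lambda(\mathbb EU-U)}\le e^{\lambda^2\mathbb EU^2/2}$. Hence

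$$\exp\Big(\lambda(W_t(x)-r)-\frac{\lambda^2}{2}\sum_{u\le t}\mathbb E_{u-1}U_u^2\Big)$$

is a nonnegative supermartingale. Its maximal inequality with $\lambda=r/v$ yields

$$\Pr\Big(\max_tW_t(x)\ge2r\Big)\le\exp\Big(-\frac{r^{1/4}}{16\log q}\Big).$$

Let $W^*=\max_{t,x}W_t(x)$. There are at most $r^6$ points and $\log q\le5\log r$, so $\Pr(W^*\ge2r)\le r^{-7}$ for large $r$. We always have $W^*\le2Kr$ and $N\le m\le5r^5\log r$. Consequently, for large $r$,

$$\mathbb EW^*\le3r,\qquad\mathbb E[W^*N]\le2r\,\mathbb EN+r.\tag{5}$$

**Step 4: Little weight reaches $K$.** Let $\psi(y)=y\log y$, with $\psi(0)=0$. It is nonnegative on the range of $Y_t(\ell)$. If $Y_{t-1}(\ell)=y<K$, then

$$\mathbb E_{t-1}\psi(Y_t(\ell))-\psi(y)=y\log\frac1{1-a_t(\ell)}\le2y\,a_t(\ell).$$

If $y\ge K$, the left side is zero. Moreover,

$$\sum_\ell Y_{t-1}(\ell)a_t(\ell)\le\sum_x\nu_t(x)W_{t-1}(x)\le W^*.$$

Summing over lines and times and using (5) gives $\mathbb E\sum_\ell\psi(Y_m(\ell))\le6mr$. Hence

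$$\mathbb E\sum_\ell Y_m(\ell)\,\mathbf 1\{Y_m(\ell)\ge K\}\le\frac{6mr}{\log K}=\frac{48mr}{\log r}.\tag{6}$$

**Step 5: Heavy entries cover the rest.** A line with $0<Y_m(\ell)<K$ received no light hit. Since the sequence blocks, the line contains a heavy entry. The total final weight of such lines is therefore at most $W^*N$.

By the martingale property, $\mathbb E\sum_\ell Y_m(\ell)=qr$. Combining this with (3), (5) and (6),

$$qr\le\frac{48mr}{\log r}+\frac{4r(D+m)}{\log r}+r.$$

This rearranges to $D\ge\frac14(q-1)\log r-13m$. □

## D. Proof of Lemma 4.6

We use the tower of Garcia & Stichtenoth (1996). For every prime power $s$ and every $j\ge1$, it provides a function field with full constant field $\mathbb F_{s^2}$, genus at most $s^j$, and at least $(s-1)s^j$ rational places.

Take $s=16$. The field has genus at most $h$ and at least $15h$ rational places. Choose distinct rational places $\mathfrak p_\infty,\mathfrak p_1,\dots,\mathfrak p_{12h}$.

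**The configuration.** Let $\mathcal A$ and $\mathcal B$ be the spaces of functions whose only possible pole is $\mathfrak p_\infty$, of order at most $2h$ and $4h$ respectively. Then $\mathcal A\subseteq\mathcal B$ and $\mathcal A\cdot\mathcal A\subseteq\mathcal B$. Riemann–Roch gives $\dim\mathcal A\ge h$ and $\dim\mathcal B\le4h+1\le5h$. Thus $r=|\mathcal A|$ and $q=|\mathcal B|$ satisfy the stated bounds.

The points are the pairs $(u,v)\in\mathcal A\times\mathcal B$. The lines are

$$\ell_{a,b}=\{(u,au+b):u\in\mathcal A\},\qquad(a,b)\in\mathcal A\times\mathcal B.$$

Each line has $r$ points, and each point lies on exactly one line of each slope $a$. The coordinates lie in a field, so two points share at most one line.

**The vectors.** Index an orthonormal basis by $\{1,\dots,12h\}\times\mathbb F_{256}^2$, and set

$$\phi(u,v)=\frac1{\sqrt{12h}}\sum_ie_{i,\,u(\mathfrak p_i),\,v(\mathfrak p_i)},\qquad w_{a,b}=\frac1{\sqrt{12h}}\sum_i\sum_{\zeta\in\mathbb F_{256}}e_{i,\,\zeta,\,a(\mathfrak p_i)\zeta+b(\mathfrak p_i)}.$$

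Their norms are $1$ and $16$. Their inner product is the fraction of the $12h$ places at which $v-au-b$ vanishes.

This function belongs to $\mathcal B$, and it is zero exactly when the point lies on the line. A nonzero element of $\mathcal B$ has at most $4h$ zeros, which gives the bound $1/3$. The same fact shows that $\phi$ is injective. □

## E. Proof of Theorem 4.7

**Step 1: Blocks.** A *block of order $h$* consists of an empirical law $P_0$ on unit vectors in dimension at most $C_1h$, a family of test vectors $w$ of norm at most $16$, an integer $m_0\ge1$ and a number $p_0$. We require that:

- $\langle w,\phi\rangle\in[0,1/3]\cup\{1\}$ for every test $w$ and support point $\phi$;
- each set $\{\phi:\langle w,\phi\rangle=1\}$ has mass at least $p_0$;
- every set of fewer than $m_0$ support points misses one of these sets;
- $m_0p_0\ge h/400$ and $m_0\le e^{C_1(h-1)}$.

Here $C_1$ is a large absolute constant. A single unit vector, used as its own test, is a block of order $1$ with $m_0=p_0=1$. For every sufficiently large power $h$ of $16$, Lemma 4.6 and Corollary 4.5 give a block with $m_0=\lceil q\log q/1000\rceil$ and $p_0=1/(2q)$. Consecutive available orders therefore have bounded ratio.

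**Step 2: Parameters.** Choose the largest available order satisfying

$$h\le\min\{k,\ 1+C_1^{-1}\log(m/k)\}.$$

Then $h\gtrsim\min\{k,\log(em/k)\}$ and $m_0\le m/k$. Put

$$J=\lceil k/h\rceil,\qquad T=\lfloor2m/(Jm_0)\rfloor+1.$$

We have $J\le2k/h$, so $Jm_0\le2m$ and $2m/(Jm_0)<T\le4m/(Jm_0)$.

Choose unit vectors $\alpha_1,\dots,\alpha_T$ in dimension $O(\log(2T))$ with pairwise inner products at most $1/3$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $P$ be the law of

$$\frac1{\sqrt2}\,(\alpha_i,\ e_j\otimes\phi),$$

where $i\le T$ and $j\le J$ are uniform, $\phi\sim P_0$, and the three are independent. These are unit vectors in dimension $O(\log(2T)+Jh)=O(k+\log m)$. Each vector determines its triple $(i,j,\phi)$.

**Step 3: The missed halfspace.** Let $|S|\le m$. Some index $i^*$ is used by at most $m/T<Jm_0/2$ points of $S$. For more than half of the indices $j$, the copy $(i^*,j)$ of the block then contains fewer than $m_0$ points of $S$.

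For each such $j$, choose a test $w_j$ whose set is missed by $S$ in that copy. Put $w_j=0$ for the other indices. Define

$$G(i,j,\phi)=\langle\alpha_{i^*},\alpha_i\rangle+\langle w_j,\phi\rangle-\tfrac43.$$

This is an affine function of the feature vector, with linear part $\sqrt2\,(\alpha_{i^*},\sum_je_j\otimes w_j)$. Its coefficient vector, including the constant, has squared norm at most $2+512J+16/9\le23^2J$.

On $S$, one of the two inner products is at most $1/3$ and the other is at most $1$, so $G\le0$. On the whole support, $G\ge-7/3$. Finally, $G=2/3$ on each chosen missed set, and these sets have total mass at least

$$\frac{p_0}{2T}\ge\frac{Jm_0p_0}{8m}\ge\frac{k}{3200\,m}.$$

Take $F=G/(23\sqrt J)$ and $\gamma=2/(69\sqrt J)$. Since $\gamma\gtrsim\sqrt{h/k}$, all the claims follow. □

## F. Proof of Theorem 4.8

Let $k$ be as in (2), and put $L=\log(em/k)$.

**Upper bound.** Imbalance never exceeds $2$, and it is zero if the whole arm is kept. If $m<\Lambda$, then $R\ge1$ and nothing more is needed. Otherwise $k\ge1$, so $\Lambda/m\le R$. Theorem 4.2 with $\delta=1/2$ then gives a subset of imbalance $O(R)$.

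**Lower bound.** Let $C_2\ge1$ be the dimension constant in Theorem 4.7. Apply that theorem with parameter $k'=\max\{1,k/(4C_2)\}$, obtaining $P$ and $\gamma$, and write $p=ck'/m$.

Let $\widetilde P$ put half its mass at the origin and half on $(X,1)/\sqrt2$, where $X\sim P$. This is an empirical law in dimension at most $C_2(k'+\log m)+1$. That dimension is at most $d$ when $d\ge C\log(2m)$ with $C$ large enough.

Fix a coreset of $\widetilde P$ with at most $m$ units. Apply Theorem 4.7 to the points $X$ corresponding to its nonzero members, obtaining $F(x)=\langle\theta,x\rangle-t$. The linear functional with coefficients $(\theta,-t)$ has norm at most $1$ and is nonpositive on the convex hull of the coreset.

Put $\omega=\min\{1,\Lambda p/2\}$. Let $Q$ spread mass $\omega$ over the image of $\{F=\gamma\}$ in proportion to $\widetilde P$, and put its remaining mass at the origin. That image has $\widetilde P$-mass at least $p/2$, and $\Lambda\ge2$, so $Q\le\Lambda\widetilde P$. The functional equals $\omega\gamma/\sqrt2$ at the mean of $Q$. Hence

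$$\mathcal E(m,d,\Lambda)\ge\omega\gamma/\sqrt2.$$

If $k<1$, then $m<\Lambda$ and $k'=1$. Both $\omega$ and $\gamma$ are then bounded below by absolute constants, as required.

If $k\ge1$, then $k/(4C_2)\le k'\le k$ and $\Lambda k/m\le1$. Therefore

$$\omega\gamma\gtrsim\frac{\Lambda k}{m}\min\{1,\sqrt{L/k}\}=\min\{\Lambda k/m,\ R\}.$$

When $k=m/\Lambda$, the right side is $\min\{1,R\}$. When $k=d$, the assumption on $d$ gives $L\le k$, so the right side is $R$. □
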